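\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\def\R{\mathbb R}\def\C{\mathbb C}\def\Z{\mathbb Z}
\def\E{\mathbb E}\def\Prob{\mathbb P}\def\i{\mathrm i}
\def\re{\operatorname{Re}}\def\im{\operatorname{Im}}
\def\norm#1{\left\Vert#1\right\Vert}
\def\ip#1{\left\langle#1\right\rangle}
\def\proof{\noindent{\bf Proof. }}
\def\endproof{\hfill\rule{0.5em}{0.5em}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{\uppercase{Parallel fixed point algorithms converge in general
only under memoryless schedules}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
We characterize the stationary ergodic schedules under which block iteration
converges for every firmly nonexpansive operator with a fixed point: the
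relative chances of the blocks being updated must not depend on the past.
Random reshuffling and Markov sampling fail, for every constant relaxation, on
bilinear saddle point problems. For processors which own their blocks and never
wait, there is one saddle point problem on which every execution diverges.
\end{abstract}

\section{Introduction.}
Addou and Benahmed \cite{AB} consider parallel block algorithms for the equation
\[
F(x^*)=x^*,
\]
where $F$ is firmly nonexpansive for the Euclidean norm. Their general theorem,
like its version with delays \cite{B}, also requires $F$ to be nonexpansive for
a maximum norm. The proximal mapping $(I+T)^{-1}$ of a maximal monotone operator
need not have this property, and the applications in \cite{AB} use only the
Jacobi algorithm. We ask which other schedules can be used for all proximal
mappings.

Independent random choices of blocks can be used \cite{IBCH,CP}. Delays are then
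allowed, provided the block is drawn independently of the data that were read
\cite{PXYY,HY}. For cyclic and permuted orders, Chow, Wu and Yin \cite{CWY}
obtain convergence with relaxations tending to zero, or under a strong
monotonicity assumption. Independence might seem to be only a convenience of the
proofs. Markov sampling works for minimization \cite{SSXY}, and random
permutation restores convergence in expectation, on linear systems, to the
divergent multi-block ADMM \cite{CHYY,SLY}. We show that it is necessary. The
classical negative result of Chazan and Miranker \cite{CM} fixes a matrix and
finds some bad schedule. Here the schedule is given in advance, and in the
asynchronous case one operator defeats all schedules.

Section \ref{prel} describes the algorithms and contains two lemmas. Section
\ref{gen} gives the necessary and sufficient condition. Section \ref{one} treats
the case of one block per step, where the counterexamples are bilinear. Section
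\ref{asy} concerns delays, and Section \ref{app} applies the results to problems
of convex analysis.

\section{Preliminaries on block algorithms.}\label{prel}
Fix a number $\alpha\ge2$ of processors and a relaxation $\lambda\in(0,1]$. Let
$\R^n=\prod_{j=1}^\alpha\R^{n_j}$, with the Euclidean norm. We call
$F:\R^n\to\R^n$ \emph{admissible} if it has a fixed point and
\begin{equation}\label{firm}
\norm{F(x)-F(y)}^2\le\ip{F(x)-F(y),x-y}\qquad\forall x,y.
\end{equation}
Inequality (\ref{firm}) holds for $F$ if and only if it holds for $R=I-F$.

A \emph{schedule} is a sequence, possibly random, of nonempty sets
$J(p)\subset\{1,\dots,\alpha\}$. The synchronous algorithm is
\begin{equation}\label{algo}
x_j^{p+1}=\begin{cases}(1-\lambda)x_j^p+\lambda F_j(x^p)&\text{if }j\in J(p),\\
x_j^p&\text{otherwise.}\end{cases}
\end{equation}
For $\lambda=1$ it is the algorithm of \cite{AB}. The schedule is
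\emph{universal} if, for all block sizes, all admissible $F$ and all $x^0$, the
sequence $x^p$ converges almost surely to a fixed point of $F$. The following
sufficient condition is known.

\begin{theorem}
If the sets $J(p)$ are independent and identically distributed, and
$\Prob(j\in J(0))>0$ for every $j$, then the schedule is universal.
\end{theorem}
\proof See Combettes and Pesquet \cite{CP}.\endproof

Our examples have complex blocks. We identify $\C$ with $\R^2$, and ${}^T$ is
the transpose without conjugation. For numbers or matrices $G_j$ we write
$G_J=\sum_{j\in J}G_j$. The first lemma embeds a product of matrices in a block
iteration, a device familiar from the theory of desynchronized systems
\cite{AKKK}.

\begin{lemma}\label{embed}
Let $G_j=B_jB_j^T$, where the $B_j$ are real matrices with $d$ rows, and put
$B=(B_1,\dots,B_\alpha)$. Suppose that $BB^T=\sum_jG_j$ is invertible, with norm
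at most $\lambda\beta$. Let $M:\C^d\to\C^d$ satisfy $M(0)=0$ and
\begin{equation}\label{coco}
\re\ip{M(z)-M(z'),z-z'}\ge\beta\norm{M(z)-M(z')}^2 .
\end{equation}
Then $F(x)=x-\lambda^{-1}B^TM(Bx)$ is admissible. Under (\ref{algo}), the
vectors $z^p=Bx^p$ satisfy
\begin{equation}\label{zeq}
z^{p+1}=z^p-G_{J(p)}M(z^p),
\end{equation}
and $z^0$ can be prescribed arbitrarily.
\end{lemma}
\proof We have $F(0)=0$. Writing $\Delta$ for the difference between values at
two points,
\[
\norm{\Delta R}^2\le\frac\beta\lambda\norm{\Delta M}^2
\le\frac1\lambda\re\ip{\Delta M,\Delta z}=\re\ip{\Delta R,\Delta x}.
\]
Updating block $j$ subtracts $B_j^TM(z^p)$ from $x_j^p$, which gives
(\ref{zeq}). Finally, $B$ is onto.\endproof

A diagonal matrix satisfies (\ref{coco}) if each entry $a$ has
$\re(1/a)\ge\beta$. One entry will always be a slow rotation,
\[
b=b_\beta(\omega)=\Big(\beta+\frac1{\i\omega}\Big)^{-1}=\i\omega+O(\omega^2),
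\qquad\omega\in\R\setminus\{0\}.
\]
Its damping is of order $\omega^2$. We shall show that memory in the schedule
can be turned into growth of order $|\omega|$.

The growth is computed by a standard averaging argument. Let $\mathcal A$ be a
compact metric space. For $a\in\mathcal A$ let $\phi_a:\C^m\to\C^m$ and
$h_a:\C^m\to\C$ be given, jointly continuous in $a$ and the variable. Suppose
that, for some norm, the $\phi_a$ are $\rho$-Lipschitz with $\rho<1$, and the
$h_a$ are uniformly Lipschitz. For $\mathbf a\in\mathcal A^\Z$ and a stationary
law $\nu$ on $\mathcal A^\Z$ put
\[
e(\mathbf a)=\lim_{N\to\infty}\phi_{a_{-1}}\circ\dots\circ\phi_{a_{-N}}(0),
\qquad\kappa(\nu)=\int h_{a_0}(e(\mathbf a))\,d\nu .
\]
The integrand is continuous, so $\kappa$ is weakly continuous.

Extend a sequence $(a_p)_{p\ge0}$ arbitrarily to negative indices, and let
$\tau$ be the shift. A \emph{limit law} of the sequence is a weak limit point of
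$N^{-1}\sum_{p<N}\delta_{\tau^p\mathbf a}$. Limit laws exist and are stationary.
Almost every path of a stationary ergodic process has the law of the process as
its only limit law.

\begin{lemma}\label{growth}
Let $w_0\ne0$ and $e_0$ be fixed. Suppose that, as long as $w_p\ne0$,
\begin{equation}\label{slow}
w_{p+1}=w_p\big(1-b\,h_{a_p}(e_p)+O(b^2)\big),\qquad
e_{p+1}=\phi_{a_p}(e_p)+O(b),
\end{equation}
where the errors as $b\to0$ are uniform for $a_p\in\mathcal A$ and $e_p$ in
bounded sets. For every $c>0$ there is $\omega_0>0$ with the following property.
If $0<|\omega|<\omega_0$ and $(a_p)$ has a limit law $\nu$ with
$\operatorname{sign}(\omega)\im\kappa(\nu)\ge c$, then $(w_p)$ is unbounded. If
$\nu$ is the only limit law, $|w_p|\to\infty$ exponentially.
\end{lemma}
\proof Choose $r\ge\norm{e_0}$ with $\rho r+\sup_a\norm{\phi_a(0)}+1\le r$. For
small $\omega$, induction gives $w_p\ne0$, $\norm{e_p}\le r$ and
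$e_p-e(\tau^p\mathbf a)=O(\rho^p+|\omega|)$. Taking logarithms in (\ref{slow})
and summing,
\[
\frac1N\log|w_N|=\frac\omega N\sum_{p<N}\im h_{a_p}(e(\tau^p\mathbf a))
+O\Big(\omega^2+\frac1N\Big),
\]
with constants independent of the sequence. Along the subsequence which defines
$\nu$, the lower limit is at least $c|\omega|-O(\omega^2)>0$.\endproof

\section{Convergence of the general synchronous algorithm.}\label{gen}
A stationary schedule may be indexed by $\Z$. Let $\mathcal F_p$ be the
$\sigma$-field generated by the $J(q)$, $q<p$.

\begin{theorem}\label{main}
Suppose that\\
$(h_0)$ the schedule is stationary and ergodic,\\
$(h_1)$ $\pi_j=\Prob(j\in J(0))>0$ for every $j$.\\
Then the schedule is universal if and only if\\
$(h_2)$ almost surely, $\Prob(j\in J(0)\mid\mathcal F_0)/\pi_j$ is the same for
all $j$.\\
If $(h_2)$ fails, there are an admissible $F$ and a point $x^0$ for which,
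almost surely, $\norm{x^p}\to\infty$ exponentially.
\end{theorem}
\proof
\begin{enumerate}[(\it i)]
\item \emph{Sufficiency.} We follow \cite{CP}. By $(h_2)$,
$\Prob(j\in J(p)\mid\mathcal F_p)=\mu_p\pi_j$, and $\mu_p\ge1/\alpha$ because
$J(p)\neq\emptyset$. For a fixed point $u$ let
$V_u(x)=\sum_j\norm{x_j-u_j}^2/\pi_j$. Then
\begin{align*}
\E[V_u(x^{p+1})\mid\mathcal F_p]
&=V_u(x^p)-\mu_p\big(2\lambda\ip{R(x^p),x^p-u}-\lambda^2\norm{R(x^p)}^2\big)\\
&\le V_u(x^p)-\frac\lambda\alpha\norm{R(x^p)}^2 .
\end{align*}
Almost surely, therefore, $R(x^p)\to0$ and $V_u(x^p)$ converges for all $u$ in a
countable dense set of fixed points, hence for all fixed points. Every cluster
point is a fixed point. Taking it for $u$ proves convergence.

\item \emph{Recording the past.} Suppose that $(h_2)$ fails. Then
$\E[c_{J(0)}\mid\mathcal F_0]$ is not almost surely zero for some vector of the
form $c_j=1_{j=k}/\pi_k-1_{j=l}/\pi_l$. Note that $\E c_{J(0)}=0$.

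Put $\beta=2\alpha/\lambda$ and $a=1/(2\beta)$. For a block $k$ and a rational
vector $\gamma\in(0,a)^\alpha$, define the bounded variable
\[
X_{k,\gamma}=\sum_{t\ge1}1_{k\in J(-t)}\prod_{0<t'<t}(1-\gamma_{J(-t')}).
\]
These variables generate $\mathcal F_0$ up to null sets. Indeed, fix
$\gamma_j=\theta$ and let the other entries decrease to $0$. The limit is
$\sum_{r\ge0}N_{j,k,r}(1-\theta)^r$, where $N_{j,k,r}$ counts the past updates
of $k$ followed by exactly $r$ strictly later past updates of $j$. By the
ergodic theorem this series converges almost surely for $0<\theta<1$, so its
values determine its coefficients. The coefficients give the order of all past
updates, ties included. Since no $J(p)$ is empty, they give the whole past.

By martingale convergence, $\E[c_{J(0)}\mid X]$ is nonzero for some finite
vector $X=(X_{k_l,\gamma^l})_{1\le l\le m}$. Hence there is a compactly
supported $C^1$ function $\varphi:\C^m\to\R$ with
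\begin{equation}\label{corr}
\E[c_{J(0)}\varphi(X)]\ne0 .
\end{equation}

\item \emph{The operator.} Write $z=(w,s,y)\in\C\times\C^m\times\C$. Let $G_j$
be the symmetric matrix with diagonal $(1,(\gamma_j^l/a)_l,1)$, with entries
$\delta1_{j=k_l}$ in position $(w,s_l)$ and $\delta c_j$ in position $(w,y)$,
and with no other nonzero entries above the diagonal. Fix $\delta>0$ so small
that every $G_j$ is positive definite with norm at most $2$. With
$b=b_{2\beta}(\omega)$, $0<\eta\le a$ and $\varepsilon>0$, set
\[
M(w,s,y)=\big(bw,\ as,\ \eta y+\i\varepsilon N(bw,s)\big),\qquad
N(v,s)=v\,\varphi\Big(-\frac s{\delta v}\Big),
\]
and $N(0,s)=0$. The map $N$ is continuous. For $v\ne0$ its derivative is
bounded, since $s/v$ is bounded on its support. So $N$ is Lipschitz. Let $Y$ be
the last component of $M$. From
$\Delta y=(\Delta Y-\i\varepsilon\Delta N)/\eta$ we get
\[
\re\ip{\Delta M,\Delta z}\ge2\beta\big(|b\Delta w|^2+\norm{a\Delta s}^2\big)
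+\frac{|\Delta Y|^2-\varepsilon^2|\Delta N|^2}{2\eta}.
\]
Thus (\ref{coco}) holds when $\varepsilon$ is small, with a bound that depends
on $\eta$ but not on $\omega$. Lemma \ref{embed} provides $F$.

\item \emph{Growth.} Start from $z^0=(1,0,0)$ and put $s=-\delta bw\,e$,
$y=bw\,u$. A step of (\ref{zeq}) multiplies $w$ by $1-bh_J$ and replaces $(e,u)$
by $\phi_J(e,u)/(1-bh_J)$, where
\begin{align*}
h_J&=|J|-\delta^2a\sum_l1_{k_l\in J}\,e_l
+\delta c_J\big(\eta u+\i\varepsilon\varphi(e)\big),\\
\phi_J(e,u)&=\Big(\big((1-\gamma^l_J)e_l+1_{k_l\in J}\big)_l,\
(1-\eta|J|)u-\delta c_J-\i\varepsilon|J|\varphi(e)\Big).
\end{align*}
The $\phi_J$ are contractions for the norm $\max_l|e_l|+t|u|$ if $t>0$ is small.
So we are in the setting of Lemma \ref{growth}.

The stationary value of $e$ is the real vector $X$. Let $X_p$ denote its value
at time $p$. The stationary value of $\im u$ is $-\varepsilon\psi_p/\eta$, where
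\[
\psi_{p+1}=(1-\eta|J(p)|)\psi_p+\eta|J(p)|\varphi(X_p).
\]
Consequently
\[
\im\kappa=\delta\varepsilon\big(\E[c_{J(0)}\varphi(X)]-\E[c_{J(0)}\psi_0]\big).
\]
The sequence $\psi_p$ is bounded by $\sup|\varphi|$, has increments $O(\eta)$
and does not depend on $\varepsilon$. By stationarity, for every $L$,
\[
\E[c_{J(0)}\psi_0]=\E\Big[\psi_0\,\frac1L\sum_{p<L}c_{J(p)}\Big]+O(\eta L).
\]
By the ergodic theorem the left side tends to $0$ with $\eta$. In view of
(\ref{corr}) we can fix $\eta$, and then $\varepsilon$, so that
$\im\kappa\ne0$. Lemma \ref{growth} applies for small $\omega$ of the right
sign.\endproof
\end{enumerate}

\begin{remark}
The Jacobi algorithm and independent sampling both satisfy $(h_2)$. So does any
stationary ergodic schedule which decides from the past whether to make a Jacobi
step or to draw one block uniformly. Full updates alone do not help: any
periodic schedule other than Jacobi violates $(h_2)$, however often it updates
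all the blocks together.
\end{remark}

\section{One block at a time.}\label{one}
If $J(p)=\{j_p\}$, condition $(h_2)$ says that the $j_p$ are independent. In
this case linear operators suffice, and no stationarity is needed.

\begin{theorem}\label{single}
Let $\nu$ be a stationary law on $\{1,\dots,\alpha\}^\Z$ which is not a mixture
of laws of independent, identically distributed sequences. There are a real
symmetric matrix $Q$ and a point $x^0$ such that the iterates (\ref{algo}) of
$F=(I+\i Q)^{-1}$ are unbounded for every sequence $(j_p)$ having $\nu$ as a
limit law.
\end{theorem}
\proof
\begin{enumerate}[(\it i)]
\item \emph{A family of operators.} Let $m\ge1$, and let $c^0,\dots,c^m$ be real
functions on $\{1,\dots,\alpha\}$, each with sum zero. Index the coordinates of
$\C^{m+1}$ modulo $m+1$, and let $E_{k,l}$ be the matrix units. For small real
$\varepsilon_l$, the matrices
\[
G_j=I+\sum_{l=0}^m\varepsilon_lc^l(j)(E_{l,l+1}+E_{l+1,l})
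=\begin{pmatrix}1&v_j^T\\v_j&\Gamma_j\end{pmatrix}
\]
are positive definite, and their sum is $\alpha I$. Put $\beta=\alpha/\lambda$,
$b=b_\beta(\omega)$ and $M=\operatorname{diag}(b,A)$. Here
$A=\operatorname{diag}(a_1,\dots,a_m)$, where $\zeta_l=1/a_l$ is nonreal with
real part $\beta$. In particular $|1-a_l|<1$.

Lemma \ref{embed} gives $F=I-U^T(\beta M)U$, where $U=B/\sqrt\alpha$ has
orthonormal rows. Each entry of $\beta M$ has the form $1/(1+\i t)$ with $t$
real and nonzero, and $1-1/(1+\i t)=1/(1-\i/t)$. Hence $F=(I+\i Q)^{-1}$ with
$Q$ real symmetric.

Write $z=(w,bw\,e)$ and start from $w=1$, $e=0$. Equation (\ref{zeq}) takes the
form (\ref{slow}) with
\[
h_j(e)=1+v_j^TAe,\qquad\phi_j(e)=(I-\Gamma_jA)e-v_j .
\]
For small $\varepsilon$ these maps $\phi_j$ are contractions, and
\begin{equation}\label{series}
\kappa(\nu)=1-\sum_{t\ge1}\E_\nu\big[v_{j_0}^TA(I-\Gamma_{j_{-1}}A)\cdots
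(I-\Gamma_{j_{-t+1}}A)v_{j_{-t}}\big].
\end{equation}
By Lemma \ref{growth}, it suffices to find parameters for which $\kappa(\nu)$ is
not real. Suppose that there are none.

\item \emph{One coefficient.} The series (\ref{series}) is holomorphic in
$\varepsilon$ near $0$, so all its Taylor coefficients are real. The coefficient
of $\varepsilon_0\cdots\varepsilon_m$ comes from the walks which go once around
the cycle $0,1,\dots,m,0$, in either direction, and may pause at the vertices
$1,\dots,m$. It equals $(-1)^m\Phi(\zeta)$, where
\begin{align*}
\Phi(\zeta)&=\sum_{k_1,\dots,k_m\ge1}C(k)\prod_{l=1}^ma_l(1-a_l)^{k_l-1},\\
C(k)&=\E_\nu\prod_{l=0}^mc^l(j_{-t_l})+\E_\nu\prod_{l=0}^mc^l(j_{t_l}),
\qquad t_l=k_1+\dots+k_l,\quad t_0=0 .
\end{align*}

\item \emph{$C$ is constant.} The function $\Phi$ is holomorphic for
$\re\zeta_l>1/2$. It is real when all $\re\zeta_l=\beta$, by $(ii)$ and
continuity. For $a=1/\zeta$ with $\re\zeta\ge\beta$,
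\[
\sum_{k\ge1}|a||1-a|^{k-1}=\frac{|\zeta|+|\zeta-1|}{2\re\zeta-1}\le2|\zeta|,
\]
and this sum is $1$ for real $\zeta$. Fix $r_1,\dots,r_m>0$. The function
$s\mapsto\Phi(\beta+r_1s,\dots,\beta+r_ms)$ has polynomial growth in the right
half-plane and is real on the imaginary axis. By reflection it extends to an
entire function of polynomial growth, which is a polynomial. It is bounded for
$s>0$, so it is constant. Thus $\Phi$ is constant on $(\beta,\infty)^m$.
Dividing by $\prod a_l$ and comparing power series in the $1-a_l$ shows that
$C(k)$ does not depend on $k$.

\item \emph{Conclusion.} Let $\bar\nu$ be the average of $\nu$ and its time
reversal. We have shown that $\E_{\bar\nu}\prod_lc^l(j_{t_l})$ does not depend
on $t_0<\dots<t_m$. Every function on $\{1,\dots,\alpha\}$ is a constant plus a
function with sum zero. Hence the law of $(j_{t_0},\dots,j_{t_m})$ under
$\bar\nu$ does not depend on $t_0<\dots<t_m$, for any $m$. By the theorem of
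Ryll-Nardzewski \cite{RN}, a law with this property is a mixture of laws of
independent, identically distributed sequences. Since $\nu\le2\bar\nu$, almost
every ergodic component of $\nu$ is such a law as well. This contradicts the
hypothesis.\endproof
\end{enumerate}

\begin{corollary}\label{iid}
Under $(h_0)$ and $(h_1)$, for a schedule which updates one block at a time, the
following are equivalent:
\begin{enumerate}
\item the schedule is universal;
\item the iterates are almost surely bounded for all $F=(I+\i Q)^{-1}$, with $Q$
real symmetric, and all $x^0$;
\item the indices $j_p$ are independent.
\end{enumerate}
\end{corollary}
\proof An ergodic mixture of laws of independent, identically distributed
sequences has only one component. Apply Theorems \ref{main} and \ref{single}.
\endproof

\section{Divergence of the asynchronous algorithm.}\label{asy}
We now let processor $j$ own block $j$ and repeat the following without waiting:
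read the current vector, compute, write block $j$. Writes occur one at a time,
and each is followed at once by the writer's next read. Let $j_p$ be the writer
at step $p$. Let $s(p)=1+\max\{q<p:j_q=j_p\}$, with $s(p)=0$ if this set is
empty. The algorithm is
\begin{equation}\label{async}
x_j^{p+1}=\begin{cases}(1-\lambda)x_j^p+\lambda F_j(x^{s(p)})&\text{if }j=j_p,\\
x_j^p&\text{otherwise.}\end{cases}
\end{equation}
For $\lambda=1$ it is an instance of the asynchronous algorithm of \cite{AB}. An
\emph{execution} is any sequence $(j_p)$ in which every index occurs infinitely
often. The computing times are arbitrary.

\begin{theorem}\label{never}
There are real symmetric matrices $P\succeq0$ and $Q$, and a point $x^0$, such
that the iterates (\ref{async}) of $F=(I+P+\i Q)^{-1}$ are unbounded for every
execution.
\end{theorem}
\proof We may take $\alpha=2$, by putting $F_j(x)=x_j$ for $j>2$.
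\begin{enumerate}[(\it i)]
\item \emph{A two-dimensional operator.} Let $\beta=4/\lambda$,
$b=b_\beta(\omega)$ and $\re(1/\theta)>\beta$. Apply Lemma \ref{embed} with
$B_1=(1,1)^T$, $B_2=(1,-1)^T$ and $M=\operatorname{diag}(b,\theta)$. Then
$F^T=F$ and $\norm{I-F}\le1/2$. So $F^{-1}-I$ exists and equals $P+\i Q$ with
$P,Q$ real symmetric, and $P\succeq0$ by (\ref{firm}). A write replaces $x_j$ by
$(1-\theta-b)x_j+(\theta-b)\hat x$, where $\hat x$ is the value of the other
block at the last read.

Cut the execution into maximal runs of writes by one processor, of lengths
$n_1,n_2,\dots$. Let $y_m$ be the last value written in run $m$. Take
$x^0=(1,1)$ and $y_0=y_{-1}=y_{-2}=1$. Run $m+1$ starts from $y_{m-1}$. Its
first write uses $\hat x=y_{m-2}$ and the others use $\hat x=y_m$. Hence
\[
y_{m+1}=(1-\tilde q)\varrho\,y_m+\tilde q\big((1-\tilde\theta)y_{m-1}
+\tilde\theta\varrho\,y_{m-2}\big),
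\]
where $\tilde\theta=\theta+b$, $\varrho=(\theta-b)/(\theta+b)$ and
$\tilde q=(1-\tilde\theta)^{n_{m+1}-1}$. Define $\sigma_m$ by
$y_m/y_{m-1}=1-(2b/\theta)(1-\sigma_m)$, and put $q_n=(1-\theta)^{n-1}$,
$q_\infty=0$. Expanding in $b$ gives, uniformly in $n_{m+1}$,
\begin{equation}\label{sig}
\sigma_{m+1}=q_{n_{m+1}}(2-\sigma_m-\theta\sigma_{m-1})+O(b).
\end{equation}
This is of the form (\ref{slow}), with $w_m=y_m$,
$e_m=(\sigma_m,\sigma_{m-1})$ and the compact alphabet
$\mathcal A=\{1,2,\dots,\infty\}$.

\item \emph{Contraction.} Let $\theta\in(0,1/\beta)$ be real. Choose
$\xi\in(0,1/2)$ with $\xi(1-\xi)=\theta$, and $\xi'\in(\theta,\xi)$. The linear
part of (\ref{sig}) is $(s,t)\mapsto(-q(s+\theta t),s)$ with $q\in[0,1]$. In the
coordinates $\ell=(1-\xi)s+\theta t$ and $s$, it reads
\[
\ell^+=-q(1-\xi)\ell+(1-q)\theta s,\qquad s^+=-q(\ell+\xi s).
\]
It therefore contracts the norm $|\ell|+\xi'|s|$ by the factor
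$\max(1-\xi+\xi',\theta/\xi',\xi)<1$. Since $q_n$ is continuous in $\theta$
uniformly in $n$, contraction persists for nearby complex $\theta$. We obtain a
connected open set $\Omega$, containing $(0,1/\beta)$ and contained in
$\{\re(1/\theta)>\beta\}$, on which Lemma \ref{growth} applies.

From now on $\sigma_m$ is the stationary solution of (\ref{sig}), without the
error term, under a stationary law $\nu$ on $\mathcal A^\Z$. Then
\[
\kappa_\nu(\theta)=\frac2\theta(1-\E\sigma_0),
\]
and this function is holomorphic on $\Omega$.

\item \emph{$\kappa_\nu$ is never constant.} Suppose that $\kappa_\nu\equiv K$.
For real $\theta\in(0,1/\beta)$ put
\[
f_m=2-\sigma_{m-1}-\theta\sigma_{m-2},\qquad t_m=2-\sigma_m-\sigma_{m-1}.
\]
The recursion preserves the triangle $\{s,t\ge0,\ s+t\le2\}$, so $\sigma_m$,
$f_m$ and $t_m$ lie in $[0,2]$. Moreover
\begin{equation}\label{tm}
\E t_0=\theta K,\qquad t_m=(1-q_{n_m})f_m+\theta\sigma_{m-2}.
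\end{equation}
It follows that $K>0$, since $t\equiv0$ would force $\sigma\equiv0$ and then
$t\equiv2$.

Let $r_k=f_0(1-\theta)^k$, and use primes for a second real parameter $\theta'$.
Summing a geometric series,
\[
\Pi(\theta,\theta'):=\E\sum_{0\le k<n_0}r_kr_k'
=\frac{\E\big[f_1f_1'-(1-\theta)(1-\theta')\sigma_0\sigma_0'\big]}
{\theta+\theta'-\theta\theta'} .
\]
For $\theta'=\theta$ the numerator is
$4-4(1+\theta)\E\sigma_0+\theta\,\E(2-t_0)^2$. Since $\E\sigma_0=1-\theta K/2$,
\[
\Pi(\theta,\theta)=K+D(\theta),\qquad
D(\theta)=\frac{\E t_0^2-\theta K}{2-\theta},\qquad|D(\theta)|\le\theta K .
\]
For fixed $\theta$ and $\theta'\to0$ we have $\E\sigma_0'=1+O(\theta')$ and
$\E t_0'=O(\theta')$, so the numerator is
\[
2-2(1+\theta)\E\sigma_0+\theta\,\E[\sigma_{-1}(2-t_0')]+O(\theta')
=\theta K+O(\theta').
\]
Thus $\Pi(\theta,\theta')\to K$ and $\Pi(\theta',\theta')\to K$. Therefore
\begin{equation}\label{dist}
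\lim_{\theta'\to0}\E\sum_{0\le k<n_0}(r_k-r_k')^2=D(\theta).
\end{equation}
In particular $D(\theta)\ge0$, that is, $\E t_0^2\ge\theta K$.

Let $L=\min(n_0,\lfloor1/\theta\rfloor)$. For $k<L$ we have
$r_k'=f_0'+O(\theta'/\theta)$, while $r_k-r_{k+1}\ge\theta f_0/4$. So
(\ref{dist}) gives
\[
D(\theta)\ge\E\min_{\gamma\in\R}\sum_{k<L}(r_k-\gamma)^2
\ge\frac{\theta^2}{192}\,\E\big[f_0^2(L-1)^3\big].
\]
Since $\theta\le1/4$, we also have $1-q_{n_0}\le2\theta(L-1)$. Hence
$\E[((1-q_{n_0})f_0)^3]=O(\theta D(\theta))=O(\theta^2)$, and (\ref{tm}) yields
$\E t_0^3=O(\theta^2)$. By the Cauchy--Schwarz inequality,
\[
\theta^2K^2\le(\E t_0^2)^2\le\E t_0\;\E t_0^3=O(\theta^3).
\]
This is impossible as $\theta\to0$.

\item \emph{One operator for all executions.} A nonconstant holomorphic function
takes nonreal values. So for each $\nu$ there is $\theta\in\Omega$ with
$\im\kappa_\nu(\theta)\ne0$. This condition is open in $\nu$, and the stationary
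laws form a compact set. Hence there are $\theta_1,\dots,\theta_N\in\Omega$ and
$c>0$ with $\max_l|\im\kappa_\nu(\theta_l)|\ge c$ for every $\nu$.

Fix $\omega>0$ small enough for Lemma \ref{growth} at each $\theta_l$. Take the
direct sum of the $2N$ operators of $(i)$ with parameters
$(\theta_l,\pm\omega)$, giving processor $j$ the $j$th coordinate of each. For
any execution the sequence $(n_m)$ has a limit law, so the iterates of at least
one summand are unbounded.\endproof
\end{enumerate}

\begin{remark}
Independent exponential computing times make the $j_p$ independent, and
Theorem \ref{never} covers this case too. There is no conflict with
\cite{PXYY,HY}. There the block is drawn independently of what was read, whereas
in (\ref{async}) each processor reads just after its own write.
\end{remark}

\begin{remark}
The relaxation $\lambda$ may be arbitrarily small, but it is fixed before the
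operator is chosen. We make no claim about relaxations tending to zero. For
nonstationary schedules, Theorem \ref{single} gives only a necessary condition
for universality.
\end{remark}

\section{Applications.}\label{app}
\subsection{Maximal monotone operators.}
By Minty's theorem \cite{M}, the admissible operators are exactly the mappings
$(I+T)^{-1}$ with $T$ maximal monotone and $T^{-1}0\ne\emptyset$. Their fixed
points are the zeros of $T$. Theorem \ref{main} thus describes the block
versions of the proximal point algorithm \cite{R}.

\begin{corollary}
Under $(h_0)$ and $(h_1)$, algorithm (\ref{algo}) applied to $(I+T)^{-1}$
converges almost surely to a zero of $T$, for all such $T$ and all $x^0$, if and
only if $(h_2)$ holds.
\end{corollary}

\subsection{Minimization.}
Let $T=\partial f$, where $f$ is proper, convex and lower semicontinuous, with
bounded sublevel sets. Then $I-F$ is the $1$-Lipschitz gradient of the Moreau
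envelope of $f$. No step of (\ref{algo}) increases this envelope, so the
iterates are bounded for every schedule. The divergence found above therefore
cannot be seen on such minimization problems.

\subsection{Saddle points.}
For $x=u+\i v$, the operator $P+\i Q$ equals $(\nabla_uL,-\nabla_vL)$, where
\[
L(u,v)=\tfrac12u^TPu-u^TQv-\tfrac12v^TPv .
\]
When $P\succeq0$ this function is convex in $u$ and concave in $v$, and $(0,0)$
is a saddle point. Theorem \ref{never} gives one such $L$ on which the
asynchronous proximal algorithm diverges in every execution. In Theorem
\ref{single} we have $P=0$.

\begin{corollary}\label{rr}
For each of the following schedules there are a bilinear saddle function and a
starting point for which the block proximal algorithm is almost surely
unbounded:
\begin{enumerate}
\item random reshuffling, that is, sweeps through the blocks in independent
uniformly random orders;
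\item an irreducible Markov chain on the blocks whose transition matrix does not
have all its rows equal.
\end{enumerate}
In the first case two primal and two dual variables per processor suffice.
\end{corollary}
\proof In the second case, the stationary chain is almost surely the only limit
law. It is ergodic and its terms are not independent. In the first case, the
limit law is that of the sweeps shifted by a uniform phase. For $c\neq0$ with
sum zero and $k\ge1$,
\[
\E[c(j_0)c(j_k)]=-\frac{\max(\alpha-k,0)}{\alpha^2(\alpha-1)}\sum_jc(j)^2 .
\]
This depends on $k$, so the proof of Theorem \ref{single} succeeds with $m=1$
and $B_j=G_j^{1/2}$.\endproof

\subsection{Convex programming and variational inequalities.}
The function $-u^TQv$ is the Lagrangian of the program
\[
\text{minimize }0\quad\text{subject to}\quad-Qu=0 .
\]
Its saddle points are the solutions of the variational inequality, on the whole
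space, for the linear monotone operator $\i Q$. Corollaries \ref{iid} and
\ref{rr} apply to both problems. Hence, for each of these two classes as well, a
stationary ergodic schedule which satisfies $(h_1)$ and updates one block at a
time solves every solvable instance if and only if its indices are independent.

\end{document}
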